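# The Price of Positivity: Which Density Ratio Models Can GenDICE Train?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which positive models of the density ratio can be trained by the primal-dual updates of GenDICE and GradientDICE. Zhang et al. (2020b) observed that the nonlinearity used to enforce positivity destroys convex-concavity. We show what is lost as a result when the true ratio is realizable, the critic is tabular, and all variables share one learning rate. Smooth models with full-rank Jacobians fall into three classes. Those that are linear up to a Hessian change of metric, including lookup tables, are safe. Every other model fails in some MDP when it is used next to a lookup table. If its range is curved, it acquires a spurious attractor. If its range is flat, the solution is the only stationary point, yet the estimated reward rate can sweep almost the entire reward range forever. In particular, a linear model followed by a square is safe exactly when any two feature vectors are parallel or orthogonal, and self-normalization makes even a lookup table oscillate.

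## 1 Introduction

Off-policy evaluation asks for the performance of a target policy given transitions collected in some other way. One approach is to learn the ratio between the state-action distribution of the target policy and the sampling distribution, and then to reweight the observed rewards (Hallak & Mannor, 2017; Liu et al., 2018; Nachum et al., 2019). GenDICE (Zhang et al., 2020a) learns this ratio by gradient descent-ascent against a critic, under both the discounted and the average reward criteria.

GenDICE needs positive predictions, which it obtains by applying a square, an exponential, or a softplus to its output. Zhang et al. (2020b) point out that the problem is then no longer convex-concave, even for a lookup table, and that self-normalization has a similar defect. They exhibit a suboptimal stationary point, and they propose GradientDICE, which needs no positivity and converges with linear models.

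Losing a convergence proof is not the same as losing convergence, however. Their stationary point lies where the derivative of the square vanishes, and a known Lyapunov function (Flokas et al., 2021) shows that no trajectory with nonzero initial entries approaches it. This raises the question of which ways of enforcing positivity actually break the algorithm.

In this paper, we answer this question for all smooth models with full-rank Jacobians. A familiar integrability condition is sufficient for bounded trajectories to converge. Our contribution is the converse: every model that violates the condition can be made to fail, with nearly maximal evaluation error, by embedding it in a suitable MDP whose other states are stored in a table. Existing counterexamples for descent-ascent are free to design the objective. Here the objective is affine in the ratio, quadratic in the critic, and dictated by a Markov chain.

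The main difficulty is posed by models with no bad stationary points. For these we show that states with many actions turn GenDICE into a weakly damped oscillator. We compute its friction coefficient and use the remaining states to make that coefficient negative at moderate amplitudes and positive at large ones.

## 2 Background

We consider a finite MDP, whose action sets may depend on the state, with reward function $r$, target policy $\pi$, and discount factor $\gamma\in[0,1]$. Let $P_\pi$ be the transition matrix on state-action pairs, assumed ergodic when $\gamma=1$, and let $\mu_0$ be the initial distribution of pairs. Pairs are sampled from $d>0$, and $D\doteq\operatorname{diag}(d)$. The density ratio $\tau_*$ is the unique solution of
$$D\tau=(1-\gamma)\mu_0+\gamma P_\pi^\top D\tau,\qquad d^\top\tau=1$$
among all real vectors (Zhang et al., 2020b, Theorem 1). A candidate $\tau$ gives the estimate $\hat\rho(\tau)\doteq\mathbb E_d[\tau r]$ of the performance $\rho(\pi)=\hat\rho(\tau_*)$.

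With the recommended $\chi^2$-divergence and a penalty $\lambda>0$, the GenDICE objective is
$$J\doteq(1-\gamma)\mathbb E_{\mu_0}[f]+\gamma\mathbb E[\tau(s,a)f(s',a')]-\mathbb E_d[\tau f]-\tfrac14\mathbb E_d[\tau f^2]+\lambda\big(\eta\,\mathbb E_d[\tau]-\eta-\tfrac12\eta^2\big).$$
GradientDICE, without ridge regularization, replaces $\frac14\mathbb E_d[\tau f^2]$ by $\frac12\mathbb E_d[f^2]$. Let $x\doteq\tau-\tau_*$, $z\doteq(f,\eta)$, and $B\doteq(\gamma P_\pi^\top-I)D$. Both objectives take the form
$$J=z^\top Ax-\tfrac12z^\top C(\tau)z,\qquad A\doteq\begin{bmatrix}B\\ \lambda d^\top\end{bmatrix},$$
where $C(\tau)\doteq\operatorname{diag}(\frac12D\tau,\lambda)$ for GenDICE and $C(\tau)\doteq\operatorname{diag}(d,\lambda)$ for GradientDICE. Uniqueness of $\tau_*$ means that $A$ is injective. All our results hold for both objectives and every $\lambda>0$.

Let $\tau=g(\theta)$ have Jacobian $G$, and let the critic $f$ be tabular. The expected updates follow
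$$\dot\theta=-G^\top\big(A^\top z-q(z)\big),\qquad \dot z=Ax-C(\tau)z,\tag{1}$$
where $q(z)\doteq\frac14Df^2$ (entrywise square) for GenDICE and $q\doteq0$ for GradientDICE. An *attractor* is a nonempty compact invariant set that is asymptotically stable. Its basin is open. Section 4.3 transfers our results from (1) to sampled updates.

## 3 Positive Models

### 3.1 Tables and Extensions

A *model* for $n$ pairs is a smooth injective map $g:\Theta\to\mathbb R^n_{>0}$, where $\Theta\subset\mathbb R^K$ is open and convex and $G$ has rank $K$ everywhere.

A *link* is a smooth map $\sigma$ from an open interval onto $(0,\infty)$ with $\sigma'>0$, whose weight $\omega(\tau)\doteq\sigma'(\sigma^{-1}(\tau))^{-2}$ satisfies
$$\int_0^1\omega(\tau)\,\mathrm d\tau=\int_1^\infty\tau\,\omega(\tau)\,\mathrm d\tau=\infty.\tag{2}$$
The square on $(0,\infty)$, the exponential, and the softplus are links, with weights $1/(4\tau)$, $\tau^{-2}$, and $(1-e^{-\tau})^{-2}$.

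A *table* assigns each pair an entry $\theta_j$ and predicts $\sigma(\theta_j)$. Several pairs may share an entry, as happens when one stores a ratio per state. An *extension* of $g$ uses $g$ on $n$ pairs of a larger MDP and a table, with separate parameters, on the other pairs.

### 3.2 Flat Models and Hessian Models

We call $g$ *flat* if its range lies in a $K$-dimensional affine subspace, whose direction space we denote by $\mathcal V$. A flat model induces the metric
$$H_\tau(a,b)\doteq(G^+a)^\top(G^+b),\qquad a,b\in\mathcal V,$$
where $G^+$ is the pseudoinverse. Writing $\partial_a$ for the derivative in $\tau$ along $a$, we define the *defect*
$$\Delta_\tau(e,u)\doteq\partial_uH_\tau(e,e)-\partial_eH_\tau(e,u).$$

We call $g$ *Hessian* if it is flat and $\Delta\equiv0$. In that case, polarization shows that each of $\partial_aH(b,c)$, $\partial_bH(c,a)$, $\partial_cH(a,b)$ is the average of the other two. They are therefore equal, which is the condition for $H$ to be locally the Hessian of a function.

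A table has $H_\tau(a,b)=\sum_j\omega(\tau_j)a_jb_j$, with one term per entry. Hence tables are Hessian, and so are extensions of Hessian models.

**Lemma 1.** *Suppose a flat model realizes $\tau_*$, and let $\bar C\doteq\frac12(C(\tau)+C(\tau_*))$. Along (1),*
$$H_\tau(x,\dot x)+\frac{\mathrm d}{\mathrm dt}\frac{\|z\|^2}2=-z^\top\bar Cz.\tag{3}$$
*The only stationary point of (1) is $(\tau,z)=(\tau_*,0)$.*

*Proof.* Since $x\in\mathcal V$, we have $H_\tau(x,\dot x)=(G^+x)^\top\dot\theta=-z^\top Ax+x^\top q(z)$. Moreover, $x^\top q(z)=\frac12z^\top(C(\tau)-C(\tau_*))z$. Adding $z^\top\dot z$ gives (3). At a stationary point, (3) forces $z=0$, and then $Ax=0$. ∎

### 3.3 Convergence Analysis

**Theorem 1.** *Suppose a Hessian model realizes $\tau_*$. Then $(\tau_*,0)$ is asymptotically stable and attracts every trajectory of (1) along which $\theta$ stays in a compact subset of $\Theta$. For a table, it attracts every trajectory.*

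*Proof.* The one-form $a\mapsto H_\tau(x,a)$ has exterior derivative $\partial_bH(x,a)-\partial_aH(x,b)=0$. Since $g(\Theta)$ is simply connected, it is the differential of a function $V$, which has a strict local minimum at $\tau_*$. By (3), $V+\frac12\|z\|^2$ is nonincreasing. This gives stability, and it bounds $z$ whenever $\theta$ stays in a compact set.

By LaSalle's principle, such a trajectory approaches the largest invariant subset of $\{z=0\}$. On that set $Ax=0$, so $x=0$.

For a table, $V=\sum_j\int_{\tau_{*j}}^{\tau_j}(s-\tau_{*j})\omega(s)\,\mathrm ds$, whose sublevel sets are compact by (2). ∎

**Remark 1.** This argument is not new. The function $V$ is the Bregman divergence used for Hessian game dynamics (Mertikopoulos & Sandholm, 2018), and for tables it is the Lyapunov function of Flokas et al. (2021). By sign symmetry, Theorem 1 shows that in the hard example of Zhang et al. (2020b), the flow reaches $\tau_*$ from every initialization with nonzero entries.

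## 4 Problems with All Other Models

Our main result is the converse of Theorem 1.

**Theorem 2.** *Let $g$ be a model that is not Hessian. Fix any link and any $\kappa\in(0,\frac14)$. There exist an ergodic evaluation problem with $\gamma=1$, rewards in $[0,1]$, and $\rho(\pi)=\frac12$, and an extension of $g$ that realizes $\tau_*$, such that (1) has an attractor $\mathcal A$ with the following property.*

*(a) If $g$ is flat, then every trajectory in $\mathcal A$ satisfies*
$$\liminf_{t\to\infty}\hat\rho<\kappa,\qquad\limsup_{t\to\infty}\hat\rho>1-\kappa,\tag{4}$$
*although $(\tau_*,0)$ is the only stationary point.*

*(b) If $g$ is not flat, then $\hat\rho>1-\kappa$ everywhere on $\mathcal A$.*

We prove part (a) in Section 5 and part (b) in Appendix A.3.

Call $g$ *safe* if, in every problem and for every extension realizing $\tau_*$, all trajectories that stay in a compact set converge to $(\tau_*,0)$. Theorems 1 and 2 together say that *a model is safe if and only if it is Hessian*.

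### 4.1 Use of Overlapping Features

**Corollary 1.** *Let $X\in\mathbb R^{n\times K}$ have rank $K$, and let $\sigma$ be the square, the exponential, or the softplus. If $g(\theta)=\sigma(X\theta)$ is safe, then any two rows of $X$ are parallel or orthogonal. For the square, this condition is also sufficient.*

For the square, $\Theta$ is any nonempty open cone on which the entries of $X\theta$ have fixed nonzero signs. After changing the signs of rows, we may take $\Theta=\{\theta:X\theta>0\}$.

*Proof.* Suppose $g$ is Hessian. Order the rows so that the first $K$ form an invertible matrix $X_0$, and let $y\doteq X_0\theta$. By flatness, $\tau_1,\dots,\tau_K$ are affine coordinates on the range. For any other row $c^\top X_0$, the prediction $\sigma(c^\top y)$ is therefore affine in $\sigma(y_1),\dots,\sigma(y_K)$. Taking mixed derivatives gives $c_ic_j\sigma''(c^\top y)=0$ for $i\neq j$. As $\sigma''>0$, every row is a multiple of a row of $X_0$.

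In these coordinates, $H_{ij}=W_{ij}\psi'(\tau_i)\psi'(\tau_j)$ with $\psi\doteq\sigma^{-1}$ and $W\doteq(X_0X_0^\top)^{-1}$. For $i\ne j$, the identity $\partial_iH_{ij}=\partial_jH_{ii}$ reads $W_{ij}\psi''(\tau_i)\psi'(\tau_j)=0$. So $W$ is diagonal and the rows of $X_0$ are orthogonal.

Conversely, under the square, parallel rows give proportional predictions. If the row condition holds, the model is thus flat with $H=\operatorname{diag}(W_{ii}/(4\tau_i))$, which has no defect. ∎

The Boyan's Chain features used by Zhang et al. (2020b) violate this condition. So does every invertible $X$ with two non-orthogonal rows, however close it is to the identity. Such a model represents every positive ratio and falls under Theorem 2(a).

In short, *with these links, a safe linear architecture cannot let feature vectors partially overlap*.

### 4.2 Use of Self-Normalization

Following the idea of Liu et al. (2018), one can enforce positivity and normalization together. With one entry per state and an exactly computed normalizer, this gives
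$$\tau_\theta(s,a)\doteq\frac{e^{\theta_s}}{\mathbb E_{(s',a')\sim d}[e^{\theta_{s'}}]}.\tag{5}$$
Gradient steps preserve $\sum_s\theta_s$, so we take $\Theta$ to be the hyperplane on which this sum is zero. The next theorem involves no extension: (5) is used on the whole MDP.

**Theorem 3.** *For every $\kappa\in(0,\frac14)$, there is an ergodic evaluation problem with $\gamma=1$, rewards in $[0,1]$, and $\rho(\pi)=\frac12$, in which (5) realizes $\tau_*$, the solution is the only stationary point of (1), and (1) has an attractor whose trajectories all satisfy (4).*

The proof is in Appendix A.4. If we delete the denominator in (5), every trajectory in the same problem converges by Theorem 1.

In short, *self-normalization alone can turn a globally convergent algorithm into an oscillating one*.

### 4.3 Sampled Updates

In practice, the right side of (1) is replaced by its unbiased estimate from an independent sample, multiplied by a deterministic learning rate $\alpha_t\geq0$.

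**Proposition 1.** *Let the initial point lie in the basin of an attractor $\mathcal A$ of (1). There is a constant $c$ such that, whenever $\sum_t\alpha_t=\infty$, the following holds with probability at least $1-c\sum_t\alpha_t^2$: the iterates stay in a compact set, and their limit set is a nonempty invariant subset of $\mathcal A$.*

The proof is in Appendix A.5. A nonempty invariant set contains a whole trajectory. So the sampled algorithm inherits the convergence in Theorem 1, the oscillation (4), and the error in Theorem 2(b). Shrinking the learning rates drives the probability of these outcomes to one.

**Remark 2.** The failures persist for all $\gamma<1$ close to $1$. Take $\mu_0$ to be the stationary distribution, so that $\tau_*$ and $\rho(\pi)$ do not depend on $\gamma$. A small sublevel set of a Lyapunov function for $\mathcal A$ remains trapping when the vector field is slightly perturbed. In the oscillating case, trajectories in $\mathcal A$ cross both thresholds in (4) within a bounded time, and this also survives the perturbation.

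## 5 A Family of Hard Examples

### 5.1 The MDP

The MDP has three *hubs* $+,-,0$ and $L$ *leaves*. Fix $\nu\in(0,\frac14)$, and let $\nu_0\doteq\nu$ and $\nu_\pm\doteq(1-\nu)/2$. A *design* assigns to each leaf $i$ three numbers $(\bar\tau_i,e_i,u_i)$ such that
$$|e_i|\le\tfrac12\bar\tau_i,\qquad|u_i|<\nu\bar\tau_i,\qquad\sum_i\bar\tau_i=L,\qquad\sum_ie_i=\sum_iu_i=0.\tag{6}$$
Define the positive numbers
$$a_i^0\doteq\nu\bar\tau_i+u_i,\qquad a_i^\pm\doteq\tfrac12\big((1-\nu)\bar\tau_i-u_i\pm e_i\big).$$
They satisfy $\sum_ja_i^j=\bar\tau_i$ and $\sum_ia_i^j=\nu_jL$. For small $\delta>0$ and a parameter $\beta\in[0,8^{-1/2}]$, the problem is as follows.

- The sampling distribution gives mass $d_i\doteq\delta$ to each leaf and $d_j\doteq\nu_j(1-L\delta)$ to hub $j$.
- A leaf moves to hub $j$ with probability $\nu_j$.
- Hub $j$ moves to leaf $i$ with probability $\delta a_i^j/d_j$, and hub $\pm$ moves to hub $\mp$ with probability $\beta/d_\pm$. Otherwise a hub stays where it is.
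- The reward is $1$ at $+$, $0$ at $-$, and $\frac12$ elsewhere.
- The hubs $\pm$ have $n_a$ identical actions, over which $\pi$ and the sampling distribution are uniform. All other states have one action.

Our ratio models depend only on the state. From now on, $A$, $B$, $C$, and $d$ refer to the chain on states, for which
$$(Bx)_i=\delta\Big(\sum_ja_i^jx_j-x_i\Big),\qquad(Bx)_0=\delta\nu\Big(\sum_ix_i-Lx_0\Big),$$
$$(Bx)_\pm=\delta\nu_\pm\Big(\sum_ix_i-Lx_\pm\Big)+\beta(x_\mp-x_\pm).\tag{7}$$
Here $i$ ranges over leaves and $j$ over hubs. Listing the hubs $+,-,0$ first, consider
$$\tau_*=(1,1,1;\bar\tau_i),\qquad e\doteq(1,-1,0;e_i),\qquad u\doteq(-\nu,-\nu,1-\nu;u_i).$$

By (6) and (7), $\tau_*$ is indeed the density ratio. The common kernel of the leaf rows of $B$ is $\operatorname{span}(\tau_*,e,u)$, and
$$d^\top e=d^\top u=0,\qquad(Be)_0=0,\qquad(Bu)_0=-\delta\nu(1-\nu)L.\tag{8}$$
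Moreover,
$$\hat\rho(\tau_*+\xi e)=\tfrac12+\xi d_+.\tag{9}$$

### 5.2 Friction Analysis

When $n_a$ is large, each critic entry at $\pm$ is updated rarely. The other critic variables hold $\tau$ near the line $\tau_*+\mathbb Re$, along which it oscillates slowly. When $\delta$ is small, they hold it least firmly in the direction $u$. The oscillation then traces a thin loop, around which the first term of (3) need not integrate to zero. The next lemma makes this precise.

Set $\nu\doteq\kappa$, $b_0\doteq1-\kappa$, and $b\doteq1-\kappa/2$. Consider a flat model for all states whose range contains $\tau_*+\xi e$ for $|\xi|\le b$ and whose direction space contains $u$. Evaluating at $\tau=\tau_*+\xi e$, we define
$$h(\xi)\doteq H_\tau(e,e),\qquad m(\xi)\doteq H_\tau(e,u),\qquad k(\xi)\doteq\Delta_\tau(e,u).$$
We also write
$$U(\xi)\doteq\int_0^\xi s\,h(s)\,\mathrm ds,\qquad\langle F\rangle_E\doteq2\int_{-b}^bF(\xi)\,\frac{\sqrt{2(E-U(\xi))_+}}{h(\xi)}\,\mathrm d\xi.$$

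We call a triple $(h,m,k)$ of continuous functions with $h>0$ *exciting* if there are energies with $\max U(\pm b_0)<E_1<E_2<\min U(\pm b)$ and
$$\langle m(m-\xi k)\rangle_{E_1}<0<\langle m(m-\xi k)\rangle_{E_2}.$$
This property is open in the uniform norm on $[-b,b]$. It is preserved when $h$ is multiplied by a positive constant, and when $m$ and $k$ are multiplied by a common positive constant.

**Lemma 2.** *Fix a design and a model as above, whose metric is the restriction to $\mathcal V$ of a smooth family of bilinear forms independent of $\delta$. If $(h,m,k)$ is exciting, then $\delta$, $\beta$, and $n_a$ can be chosen so that (1) has an attractor whose trajectories all satisfy (4).*

The proof, in Appendix A.2, identifies $m(m-\xi k)$ as the limiting friction coefficient, up to a positive factor. For a Hessian model it equals $m^2\ge0$. Otherwise its sign can be controlled through $m$.

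**Lemma 3.** *Let $h$ and $k_0$ be positive and continuous on $[-b,b]$, with $h$ even. There are a continuous function $m_0$ and a number $\iota_0>0$ such that $(h,\iota m_0,k)$ is exciting whenever $0<\iota<\iota_0$ and $\|k-k_0\|_\infty<\iota_0$.*

*Proof.* Take $b_0<b_1<b_2<b$, $E_i\doteq U(b_i)$, and $m_0(\xi)\doteq\xi\,(1-\Lambda(|\xi|-b_1)_+)$. Since $U$ is even, the weight in $\langle\cdot\rangle_{E_i}$ is positive exactly on $(-b_i,b_i)$. Hence $\langle\xi k_0m_0\rangle_{E_1}>0$, and $\langle\xi k_0m_0\rangle_{E_2}<0$ for large $\Lambda$. For $m=\iota m_0$, the function $\iota^{-1}m(m-\xi k)=\iota m_0^2-\xi km_0$ is uniformly close to $-\xi k_0m_0$. ∎

### 5.3 Proof of Theorem 2(a)

The extension is flat, so Lemma 1 gives uniqueness of the stationary point. By Lemma 2, it remains to find a design with an exciting triple.

We use $g$ on the first $n$ leaves and one table entry for every other state. As $g$ is not Hessian, we can choose $(\bar\tau,e,u)$ on these leaves with $\bar\tau\in g(\Theta)$, with $e,u$ in the direction space of $g$, and with $\Delta_{\bar\tau}(e,u)>0$. After scaling $e$ and $u$ down, the inequalities in (6) hold, the segment $\bar\tau+\xi e$ lies in $g(\Theta)$, and $k>0$ on $[-b,b]$.

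Table entries have no defect, so nothing we add will change $k$. By Lemma 3, there is a continuous $m^\circ$ for which $(1,m^\circ,k)$ is exciting. A table leaf $i$ contributes
$$u_ie_i\,\omega(\bar\tau_i+\xi e_i)\ \text{ to }m,\qquad e_i^2\,\omega(\bar\tau_i+\xi e_i)\ \text{ to }h.$$
We add table leaves in three rounds.

*Shaping $m$.* We use the universal approximation argument of Leshno et al. (1993). Consider the closed span in $C[-b,b]$ of the functions $\xi\mapsto\omega(t+s\xi)$ with $0<|s|\le t/2$. Differentiating in $s$ at $0$ shows that it contains $\xi^l\omega^{(l)}(t)$ for all $l\ge0$ and $t>0$. By (2), $\omega$ is not a polynomial. The closed span therefore contains every monomial and equals $C[-b,b]$.

Any real coefficient can be obtained by repeating a leaf with small $|u_i|$. Thus finitely many leaves bring $m$, including the contributions of $g$ and the hubs, so close to $m^\circ$ that $(1,m,k)$ is exciting.

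*Shaping $h$.* Leaves with $u_i=0$ do not change $m$. We add one, with large $\bar\tau_i$, to make $\sum_ie_i=0$. We then add $l^3$ leaves of each type $(1,\pm1/l,0)$. As $l\to\infty$, $h/l$ tends uniformly to the constant $2\omega(1)$. So $(h,m,k)$ is exciting for large $l$.

*Balancing.* Leaves with $e_i=0$ change neither $h$ nor $m$. We add one, with large $\bar\tau_i$, to make $\sum_iu_i=0$. Finally, a leaf with $e_i=u_i=0$ changes $\sum_i(\bar\tau_i-1)$ by an arbitrary number greater than $-1$, so finitely many such leaves make this sum zero. Now (6) holds. ∎

## 6 Related Work

The convergence of gradient and game dynamics in Hessian metrics is well understood (Alvarez et al., 2004; Mertikopoulos & Sandholm, 2018), as is the connection between such metrics, reparameterization, and mirror descent (Amid & Warmuth, 2020; Li et al., 2022; Ghai et al., 2022). Flokas et al. (2021) analyze descent-ascent when each output has its own parameters. These works supply the ideas behind Theorem 1.

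On the negative side, Tsitsiklis & Van Roy (1997) give a nonlinear model for which temporal difference learning diverges. Hsieh et al. (2021) show that min-max algorithms can be attracted to sets without critical points, and Mourrat (2026) constructs periodic descent-ascent orbits under a two-sided Polyak–Łojasiewicz condition. Closest to our work, Barakat et al. (2026) show that online gradient descent can have linear regret under a non-Hessian reparameterization. These examples design the model, the objective, or a changing sequence of losses. Theorem 2 instead applies to every non-Hessian model, uses the fixed objective of an MDP, and produces an attractor that survives sampling noise.

Finally, van der Laan & Kallus (2026) learn normalized log-linear ratios under realizability by fitted iteration. Our results concern the primal-dual updates and do not say that such ratios are hard to learn.

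## 7 Conclusion

In this paper, we classified positive density ratio models by their behavior under GenDICE and GradientDICE. Hessian models are safe, other flat models can oscillate over almost the whole reward range, and curved models can be trapped at almost maximal error. The concern raised by Zhang et al. (2020b) thus leads to actual failure for overlapping features and for self-normalization, but not for plain tables.

The failures are worst-case results. Our MDPs are large, contain a slowly mixing state, and use $\gamma$ at or near $1$, and we have not measured how often the phenomenon occurs in practice. Overparameterized models, whose Jacobians have a kernel, remain open.

## References

Alvarez, F., Bolte, J., and Brahic, O. Hessian Riemannian gradient flows in convex programming. *SIAM Journal on Control and Optimization*, 2004.

Amid, E. and Warmuth, M. K. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

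Barakat, A., Kontogiannis, A., Pollatos, V., Panageas, I., and Varvitsiotis, A. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

Brayton, R. K. and Moser, J. K. A theory of nonlinear networks, I. *Quarterly of Applied Mathematics*, 1964.

Fenichel, N. Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, 1979.

Flokas, L., Vlatakis-Gkaragkounis, E.-V., and Piliouras, G. Solving min-max optimization with hidden structure via gradient descent ascent. arXiv:2101.05248, 2021.

Ghai, U., Lu, Z., and Hazan, E. Non-convex online learning via algorithmic equivalence. arXiv:2205.15235, 2022.

Hallak, A. and Mannor, S. Consistent on-line off-policy evaluation. *ICML*, 2017.

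Hsieh, Y.-P., Mertikopoulos, P., and Cevher, V. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. *ICML*, 2021.

Jones, C. K. R. T. Geometric singular perturbation theory. In *Dynamical Systems*, Lecture Notes in Mathematics 1609, 1995.

Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

Li, Z., Wang, T., Lee, J. D., and Arora, S. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. *NeurIPS*, 2022.

Liu, Q., Li, L., Tang, Z., and Zhou, D. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

Mertikopoulos, P. and Sandholm, W. H. Riemannian game dynamics. *Journal of Economic Theory*, 2018.

Mourrat, J.-C. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.

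Nachum, O., Chow, Y., Dai, B., and Li, L. DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. arXiv:1906.04733, 2019.

Teel, A. R. and Praly, L. A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions. *ESAIM: Control, Optimisation and Calculus of Variations*, 2000.

Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

van der Laan, L. and Kallus, N. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.

Wilson, F. W. Smoothing derivatives of functions and applications. *Transactions of the American Mathematical Society*, 1969.

Zhang, R., Dai, B., Li, L., and Schuurmans, D. GenDICE: Generalized offline estimation of stationary values. *ICLR*, 2020a.

Zhang, S., Liu, B., and Whiteson, S. GradientDICE: Rethinking generalized offline estimation of stationary values. *ICML*, 2020b.

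## A Proofs

### A.1 Standard Facts

We use three published results.

**Fact 1** (Fenichel, 1979; Jones, 1995). Consider a smooth system $\dot a=\epsilon F_1(a,c,\epsilon)$, $\dot c=F_2(a,c,\epsilon)$. Suppose that, for $a$ near a compact domain, $F_2(a,c_0(a),0)=0$ on a smooth graph along which $\partial_cF_2$ is Hurwitz. Then for small $\epsilon$ there is a locally invariant graph $c=c_\epsilon(a)$, jointly $C^3$ in $(a,\epsilon)$. A neighborhood of it carries an invariant foliation by exponentially contracting fibers. In particular, an attractor of the flow on the graph, lying over the interior of the domain, is an attractor of the full system.

**Fact 2** (Wilson, 1969; Teel & Praly, 2000). The basin of an attractor of a smooth vector field carries a smooth function $W\ge0$ that has compact sublevel sets, vanishes exactly on the attractor, and satisfies $\dot W<0$ elsewhere.

**Fact 3** (Benaïm, 1999). Let $F$ be smooth, and suppose $y_{t+1}=y_t+\alpha_t(F(y_t)+n_t)$ stays in a compact set. If $\alpha_t\to0$, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_tn_t$ converges, then the limit set of $(y_t)$ is invariant under the flow of $F$.

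### A.2 Proof of Lemma 2

Let $\zeta\doteq Ae$. By (7) and (8), its only nonzero entries are $\zeta_\pm=\mp(2\beta+\delta\nu_+L)$. We choose $\beta$ so that $\|\zeta\|=1$, and we set $\epsilon\doteq n_a^{-1/2}$. In Steps 1–3, $\delta$ is fixed and $\epsilon\to0$.

**Step 1: removing the actions.** The critic entries at $\pm$ obey
$$\dot f(\pm,a)=\epsilon^2\big((Bx)_\pm-C_\pm f(\pm,a)\big).$$
Let $S$ be the sum of their squared deviations from the two action averages. On compact sets, $\dot S\le-cS$ for some $c>0$. The remaining variables, including the averages, obey their equations on the invariant subspace $\{S=0\}$ up to an error $O(S)$.

Suppose the flow on $\{S=0\}$ has an attractor, and take $W$ from Fact 2. For large $c'$, the function $W+c'S$ is a strict Lyapunov function near it in the full space. We may therefore work on $\{S=0\}$.

There, $z$ has one entry per state in addition to $\eta$. We use the subscript $\mathsf s$ for the two slow entries $\pm$ and $\mathsf f$ for all others. The equation for $z_{\mathsf s}$ carries the factor $\epsilon^2$, and $\|z\|^2$ in (3) becomes $\epsilon^{-2}\|z_{\mathsf s}\|^2+\|z_{\mathsf f}\|^2$.

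**Step 2: the slow manifold.** Let $\mathcal V_0\doteq\{v\in\mathcal V:v_+=v_-\}$ and $\Pi a\doteq a-\frac12(a_+-a_-)e$, so that $\Pi\mathcal V=\mathcal V_0$. By (7) and (8),
$$\ker A_{\mathsf f}=\mathbb Re,\qquad\zeta^\top Av=0\quad\text{for }v\in\mathcal V_0.$$
We change variables to
$$x=\xi e+\epsilon v\ \ (v\in\mathcal V_0),\qquad z=\epsilon y,\qquad y_{\mathsf s}=p\,\zeta_{\mathsf s}+w\,(1,1)^\top.$$
With $M\doteq GG^\top$, the flow becomes
$$\dot\xi e+\epsilon\dot v=-\epsilon M\big(A^\top y-\epsilon q(y)\big),\qquad\dot y_{\mathsf f}=(Av-Cy)_{\mathsf f},$$
$$\dot p=\epsilon\xi+O(\epsilon^2),\qquad\dot w=\tfrac12\epsilon^2\sum_\pm(Av-Cy)_\pm.$$
Thus $(\xi,p,w)$ are slow and $(v,y_{\mathsf f})$ are fast.

At $\epsilon=0$ the fast system is affine. Since $A_{\mathsf f}\Pi=A_{\mathsf f}$, its linear part is
$$\dot v=-M_0A_{\mathsf f}^\top y_{\mathsf f},\qquad\dot y_{\mathsf f}=A_{\mathsf f}v-C_{\mathsf f}y_{\mathsf f},$$
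where $M_0\doteq\Pi M\Pi^\top$ is positive semidefinite with range $\mathcal V_0$. Along this system, $v^\top M_0^+v+\|y_{\mathsf f}\|^2$ has derivative $-2y_{\mathsf f}^\top C_{\mathsf f}y_{\mathsf f}$. Because $A_{\mathsf f}$ is injective on $\mathcal V_0$, LaSalle's principle shows that the system is Hurwitz.

The fast equilibrium is therefore unique and linear in $(p,w)$. At this equilibrium, $MA^\top y=c\,e$ for a scalar $c$. Equivalently, $y^\top Aa=c\,H(e,a)$ for all $a\in\mathcal V$, and $a=e$ gives $c=p/h$. We write the equilibrium as
$$(v,y)=\frac ph\,(\hat v,\hat y)+w\,(v^0,y^0),\tag{10}$$
with coefficients depending only on $\xi$. Let $Q\doteq A_{\mathsf f}^\top C_{\mathsf f}^{-1}A_{\mathsf f}$. The first pair satisfies
$$a^\top Q\hat v=H(e,a)\ \ \text{for all }a\in\mathcal V_0,\qquad\hat y_{\mathsf s}=h\zeta_{\mathsf s},\qquad\hat y_{\mathsf f}=C_{\mathsf f}^{-1}A_{\mathsf f}\hat v.\tag{11}$$
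The second satisfies $y^0_\pm=1$, $(Av^0-Cy^0)_{\mathsf f}=0$, and $y^{0\top}Av^0=0$. Hence
$$\sum_\pm(Av^0-Cy^0)_\pm=-y^{0\top}Cy^0<0.\tag{12}$$

Let $E\doteq\frac12p^2+U(\xi)$, and choose $E_3$ with $E_2<E_3<\min U(\pm b)$. We apply Fact 1 over $\{E\le E_3,\ |w|\le1\}$. On the resulting manifold, (10) holds up to $O(\epsilon)$. With primes denoting derivatives in the slow time $s=\epsilon t$, the quantities $v'$ and $y'$ are bounded, and
$$\xi'=-p/h+O(\epsilon),\qquad p'=\xi+O(\epsilon),\qquad w'=-\tfrac12\epsilon w\,y^{0\top}Cy^0+\epsilon\xi'\varphi(\xi)+O(\epsilon^2)\tag{13}$$
for a smooth function $\varphi$. The last equation uses (10) and (12). At $\epsilon=0$, both $E$ and $w$ are conserved, and every level $E>0$ is a periodic orbit.

**Step 3: the return map.** In the new variables, (3) reads
$$H_\tau(x,x')+\big(\tfrac12p^2+w^2\big)'=-\epsilon\,y^\top\bar Cy+O(\epsilon^2).$$
Expanding around $\tau_*+\xi e$ gives
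$$
\begin{aligned}
H_\tau(x,x')&=\xi h\xi'+\epsilon\big[\xi\xi'\partial_vH(e,e)+\xi'H(e,v)+\xi H(e,v')\big]+O(\epsilon^2)\\
&=\big(U(\xi)+\epsilon\xi H(e,v)\big)'+\epsilon\,\xi\xi'\Delta(e,v)+O(\epsilon^2).
\end{aligned}
$$
By (10) and (13), $(v,y)=-\xi'(\hat v,\hat y)+O(|w|+\epsilon)$. Therefore
$$\big(E+w^2+\epsilon\xi H(e,v)\big)'=-\epsilon\big(F(\xi)\,\xi'^2+O(|w|+\epsilon)\big),\qquad F\doteq\hat y^\top\bar C\hat y-\xi\Delta(e,\hat v).\tag{14}$$

We integrate (13) and (14) between successive visits to the transversal section $\{\xi=0,\ p>0\}$. The term $\xi H(e,v)$ vanishes at both ends, and $\xi'\varphi(\xi)$ integrates to zero. Along an unperturbed orbit, $\int F\xi'^2\,\mathrm ds=\langle F\rangle_E$. Uniformly for $E\in[E_1,E_2]$ and $|w|\le\frac12$, the return map is thus
$$E\mapsto E-\epsilon\big(\langle F\rangle_E+O(|w|+\epsilon)\big),\qquad w\mapsto(1-\epsilon\chi(E))\,w+O(\epsilon^2),\tag{15}$$
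where $\chi$ is continuous and positive by (12).

**Step 4: the limit $\delta\to0$.** Let $Q_\delta\doteq\delta^{-2}Q$ and $\tilde v\doteq\delta^2\hat v$. We have
$$a^\top Q_\delta a=\frac{(Ba/\delta)_0^2}{C_0}+\sum_i\frac{(Ba/\delta)_i^2}{C_i}+\frac{\lambda}{\delta^2}(d^\top a)^2.\tag{16}$$
The rows of $B/\delta$ appearing here do not depend on $\delta$. Uniformly in $|\xi|\le b$, $C_0$ is of order $1$ and each $C_i$ is of order $\delta$.

On $\{a_+=a_-\}$, the common kernel of the leaf rows and $d^\top$ is $\mathbb Ru$, including in the limit $\delta=0$. Row $0$ does not vanish on $u$. So, for a constant $c>0$ independent of $\delta$ and $\xi$,
$$a^\top Q_\delta a\ge c\|a\|^2+c\,\delta^{-1}\operatorname{dist}(a,\mathbb Ru)^2\qquad\text{for all }a\in\mathcal V_0.$$
By (11), $\tilde v^\top Q_\delta\tilde v=H(e,\tilde v)$. Hence $\tilde v$ is bounded and lies within $O(\sqrt\delta)$ of $\mathbb Ru$.

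Only the first term of (16) is nonzero on $u$. Since $e_0=0$, we have $\tau_0=1$ along the line, so $u^\top Q_\delta u$ tends to a constant $\ell>0$ independent of $\xi$. Taking $a=u$ in (11) now shows that $\tilde v\to(m/\ell)u$ uniformly in $\xi$.

It follows that $\tilde v^\top Q_\delta\tilde v=H(e,\tilde v)\to m^2/\ell$. The first term of (16) alone has this limit, so the other terms tend to zero. We also have $\bar C_0=C_0$, $\bar C\preceq C/(1-b)$, and $\hat y_{\mathsf s}=O(1)$. Therefore $\delta^2\hat y^\top\bar C\hat y\to m^2/\ell$. As $\Delta(e,\tilde v)\to mk/\ell$, we obtain
$$\delta^2\ell\,F\to m(m-\xi k)\qquad\text{uniformly on }[-b,b].$$

**Step 5: the attractor.** Since $(h,m,k)$ is exciting, we can fix $\delta$ so small that $\langle F\rangle_{E_1}<0<\langle F\rangle_{E_2}$. We also require $b_0d_+>\frac12-\kappa$, which is possible because $b_0d_+\to(1-\kappa)^2/2$.

Choose first $w_0$ and then $\epsilon$ sufficiently small. By (15), the return map increases $E$ near $E_1$, decreases it near $E_2$, and moves it by $O(\epsilon)$ in between. It also sends $|w|\le w_0$ into $|w|<w_0$. It therefore maps the rectangle $[E_1,E_2]\times[-w_0,w_0]$ into its interior.

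The trajectories through the intersection of the forward images of this rectangle form an attractor on the slow manifold. By Fact 1 and Step 1, it is an attractor of (1). On each of its trajectories, $E\ge E_1-O(\epsilon)>\max U(\pm b_0)$, so $\xi$ goes above $b_0$ and below $-b_0$ in every revolution. By (9), $\hat\rho=\frac12+\xi d_++O(\epsilon)$, which gives (4). ∎

### A.3 Proof of Theorem 2(b)

**The problem.** Suppose every parameter had a neighborhood mapped into the affine tangent space at that parameter. This space would be locally constant, hence constant, and $g$ would be flat. So there is a $\theta^1$ with points $\theta^0$ arbitrarily close to it such that $g(\theta^1)-g(\theta^0)$ is not tangent at $\theta^1$.

We use the MDP of Section 5.1 with hub $0$ deleted, $\nu=\beta=0$, all $u_i=0$, and $n_a=1$. On the first $n$ leaves, set
$$\bar\tau\doteq g(\theta^0),\qquad e\doteq\big(g(\theta^1)-g(\theta^0)\big)/b,\qquad b=1-\kappa/2,$$
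with $\theta^0$ close enough that $|e_i|\le\bar\tau_i/2$. As in Section 5.3, we add table leaves so that $\sum_ie_i=0$ and $\sum_i\bar\tau_i=L$. Then $B=O(\delta)$, and the common kernel of the leaf rows and $d^\top$ is $\mathbb Re$.

From now on, $\theta$ denotes the parameter of the extension, and $\bar\theta$ is the parameter representing $\tau_*+be$. Since $e$ is not tangent at $\bar\theta$, there is a closed ball $\mathcal B$ around $\bar\theta$, independent of $\delta$, on whose boundary $x\notin\mathbb Re$. By (9), we may also assume that $\hat\rho>1-\kappa$ on $\mathcal B$ for all small $\delta$. The function
$$\Phi(\theta)\doteq\max_zJ=\tfrac12x^\top A^\top C^{-1}Ax$$
is at least a constant times $\delta\operatorname{dist}(x,\mathbb Re)^2$ on $\mathcal B$. It is therefore at least a constant times $\delta$ on $\partial\mathcal B$.

**A trapping region.** Choose $c$ of order $\delta$ with $C\succeq cI$ on $\mathcal B$. Following the mixed potential method of Brayton & Moser (1964), define
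$$\Psi\doteq J+\big(\|J_\theta\|^2+\|J_z\|^2\big)/c,$$
where subscripts denote derivatives. From $J=\Phi-\frac12J_z^\top C^{-1}J_z$ and $Cz=Ax-J_z$, we get
$$\Psi\ge\Phi+\frac{\|J_\theta\|^2}c+\frac{\|J_z\|^2}{2c},\qquad z^\top Cz\le4\Psi.\tag{17}$$

At $\bar\theta$, the maximizer $z=bC^{-1}Ae$ is $O(\delta)$ and is supported on the hubs. There $J=O(\delta^2)$, $J_z=0$, and $J_\theta=O(\delta^2)$, so $\Psi<c_1\delta^2$ for a constant $c_1$. By Sard's theorem, $\Psi$ has a regular value $\psi\in[c_1\delta^2,2c_1\delta^2]$. By (17), the nonempty set $\mathcal K\doteq\{\theta\in\mathcal B,\ \Psi\le\psi\}$ is compact and avoids $\partial\mathcal B$ for small $\delta$.

On $\mathcal K$, (17) gives $\|z\|=O(\delta^{1/2})$, $q(z)=O(\delta^2)$, and $J_\theta=O(\delta^{3/2})$. Thus
$$\nabla_\tau J=B^\top f+\lambda\eta d-q(z)=\lambda\eta d+O(\delta^{3/2}).$$
The entry of $J_\theta$ at hub $+$ then forces $\eta=O(\delta^{3/2})$, so $\nabla_\tau J=O(\delta^{3/2})$. Because $J$ is affine in $\tau$, we conclude that $\|J_{\theta\theta}\|=O(\|\nabla_\tau J\|)\le c/4$ for small $\delta$.

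In the derivative of $\Psi$ along (1), the mixed second derivatives of $J$ cancel. On $\mathcal K$,
$$\dot\Psi=-\|J_\theta\|^2+\|J_z\|^2-\frac2c\big(J_\theta^\top J_{\theta\theta}J_\theta+J_z^\top CJ_z\big)\le-\tfrac12\|J_\theta\|^2-\|J_z\|^2.$$
Critical points of $J$ are critical points of $\Psi$, so $\dot\Psi<0$ on the regular level $\Psi=\psi$. The flow maps $\mathcal K$ into its interior, and the intersection of the forward images of $\mathcal K$ is the required attractor. ∎

### A.4 Proof of Theorem 3

The range of (5) consists of all positive functions of the state with $d^\top\tau=1$. The model is therefore flat with $\mathcal V=d^\perp$. By (8), it realizes $\tau_*+\xi e$ for $|\xi|\le b$, and $u\in\mathcal V$. Lemma 1 gives uniqueness of the stationary point.

Let $N$ be the number of states. For $a\in\mathcal V$, write $\tilde a_s\doteq a_s/\tau_s$. Then $G^+a$ is $\tilde a$ minus its unweighted mean, so
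$$H_\tau(a,c)=\sum_s\tilde a_s\tilde c_s-\frac1N\sum_s\tilde a_s\sum_s\tilde c_s,\qquad\Delta_\tau(e,u)=\frac1N\Big(\sum_s\tilde e_s\sum_s\tilde e_s\tilde u_s-\sum_s\tilde u_s\sum_s\tilde e_s^2\Big).$$
These formulas do not involve $\delta$. By Lemma 2, it suffices to find a design with an exciting triple.

Along $\tau_*+\xi e$, the triple depends on the design only through the pairs $(e_i/\bar\tau_i,\,u_i/\bar\tau_i)$. We take these pairs to be $(Y_i,\upsilon(Y_i))$, where the $Y_i$ are equally spaced in $[-\frac12,\frac12]$ and $\upsilon$ is continuous with $|\upsilon|<\nu$. We add four leaves with pairs $(\pm\frac12,0)$ and $(0,\pm\nu/2)$. They ensure that positive weights $\bar\tau_i$ satisfying (6) exist.

For $Y$ uniform on $[-\frac12,\frac12]$, let
$$\phi(\xi)\doteq\mathbb E\frac Y{1+Y\xi},\qquad\psi(\xi)\doteq\mathbb E\frac{\upsilon(Y)}{1+Y\xi}.\tag{18}$$
As $N\to\infty$, the hubs and the four extra leaves become negligible, and $(h,m,k)/N$ converges uniformly to
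$$h_\infty=-\phi'-\phi^2,\qquad m_\infty=-\psi'-\phi\psi,\qquad k_\infty=-\phi\psi'+\phi'\psi=\phi\,m_\infty-h_\infty\psi.$$
The function $h_\infty$ is the variance of $Y/(1+Y\xi)$, so it is positive and even.

Suppose for the moment that $\psi$ may be any $C^1$ function. Apply Lemma 3 to $h_\infty$ and $k_0\doteq h_\infty\exp(-\int_0^\xi\phi)$, and let $\psi$ solve
$$-\psi'-\phi\psi=\iota m_0,\qquad\psi(0)=-1.$$
Then $m_\infty=\iota m_0$. As $\iota\to0$, we have $\psi\to-\exp(-\int_0^\xi\phi)$ and hence $k_\infty\to k_0$ uniformly. The limiting triple is therefore exciting for small $\iota>0$, and it remains so under small $C^1$ perturbations of $\psi$.

It remains to show that the functions $\psi$ in (18), with $\upsilon$ continuous, are dense in $C^1[-b,b]$. Let $\Lambda$ be a continuous linear functional that annihilates all of them. The continuous function
$$Y\mapsto\Lambda\big((1+Y\xi)^{-1}\big)=\sum_{l\ge0}(-Y)^l\Lambda(\xi^l)$$
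is orthogonal to every $\upsilon$, so it is zero. Thus $\Lambda$ vanishes on polynomials, and $\Lambda=0$. Density follows from the Hahn–Banach theorem.

Finally, scaling $\upsilon$ to achieve $|\upsilon|<\nu$ multiplies $m_\infty$ and $k_\infty$ by the same positive constant. Hence $(h,m,k)$ is exciting for large $N$. ∎

### A.5 Proof of Proposition 1

Take $W$ from Fact 2, let $W_t$ be its value at iterate $t$, and let $T$ be the exit time from the compact set $\mathcal K\doteq\{W\le W_0+1\}$. The sampled gradients are bounded on $\mathcal K$. By enlarging $c$, we may assume that $\sum_t\alpha_t^2$ is so small that every step from $\mathcal K$ stays in a fixed compact subset of the basin.

For $t<T$, Taylor's theorem and $\dot W\le0$ give
$$W_{t+1}\le W_t+\alpha_tN_t+c_1\alpha_t^2,$$
where the $N_t$ are uniformly bounded martingale differences. We may also assume $c_1\sum_t\alpha_t^2\le\frac12$. Then $T<\infty$ requires the stopped martingale $\sum_t\alpha_tN_t$ to exceed $\frac12$. By Kolmogorov's inequality, this has probability at most $c\sum_t\alpha_t^2$.

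The stopped series of gradient noise is a martingale bounded in $L^2$, so it converges almost surely. On $\{T=\infty\}$, Fact 3 then shows that the limit set is a nonempty compact invariant subset of the basin. At a point where $W$ is largest on this set, $\dot W=0$, and so $W=0$. The limit set therefore lies in $\mathcal A$. ∎
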